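\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Tree Shape and the Complexity of the Leaf Order Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the leaf order problem of Turcu and Papadimitriou, the $n$ leaves of a binary syntax tree must fire one at a time, using lock and unlock operations of least total cost. They solved the problem for unit costs, and proved it NP-hard on complete binary trees when unlocking costs one or two. We give algorithms and hardness results for every tree shape, allowing asymmetric costs. For arbitrary nonnegative costs, the problem takes quadratic time on caterpillars, and is NP-hard to approximate within $2^n$ on every efficiently constructible sequence of non-caterpillars, one of each size. For costs in $[1,\rho]$ with $\rho>1$, let $k$ be the least possible number of locks and let $m=\min\{n,\lfloor\rho k\rfloor\}$. The problem can be solved in time $2^{O(m\log(3n/m))}n^{O(1)}$, while every non-caterpillar encodes 3-SAT with $\Omega(m/\log k)$ clauses. Finally, unlock costs of one or two admit a $3^kn^{O(1)}$ algorithm if each lock costs one, but make the problem W[1]-hard in $k$ if locks cost nothing.
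\end{abstract}

\section{Introduction}

A sentence such as ``children read books'' is built as a tree, but it is spoken one word at a time. Turcu and Papadimitriou \cite{TP} proposed a mechanism for this conversion, based on the Assembly Calculus \cite{AC}. Activity descends from the root, a word that would be spoken too early is \emph{locked}, and the word before it later \emph{unlocks} it. On the tree with leaves Subject, Verb and Object, the two orders needing the fewest operations are the two most common among languages.

For larger trees, the theorem of \cite{TP} has three parts. A given order can be scheduled in $O(n\log n)$ time. A cheapest order can be found greedily when all costs are equal. Finding one is NP-hard when unlock costs are one or two, because on the complete binary tree this is a traveling salesman problem \cite{PY}. That reduction places all words at the same depth, so it leaves open what happens on deep, unbalanced trees. We know of no later work on the complexity of the problem.

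Here we treat all tree shapes. With unrestricted costs, the easy trees are the \emph{caterpillars}, in which every internal node has a leaf child. Every other tree encodes satisfiability instances of size proportional to its own. With costs in $[1,\rho]$, the relevant size is $m=\min\{n,\lfloor\rho k\rfloor\}$, where $k$ is the least possible number of locks. Up to logarithmic factors, $m$ is both the exponent of our algorithm and the size of the formulas that we encode on any given non-caterpillar, for any $\rho>1$. We also show that the problem is fixed-parameter tractable in $k$ for $\rho\le 3/2$, and W[1]-hard for $\rho=2$. Our reductions use asymmetric costs, as the model of \cite{TP} permits.

Several tools are borrowed. The dynamic program is in the style of Bellman \cite{Bellman} and Held and Karp \cite{HK}. Our switch, and the idea of stacking switches, are adapted from the hardness proof of Fortune, Hopcroft and Wyllie for two disjoint directed paths \cite{FHW}; versions of that problem with length constraints are studied in \cite{BBLY}. Routing a constraint problem through a sparse network of blocks follows Marx \cite{Marx} and, more closely, Curticapean et al.\ \cite{CDNW}. Inequality constraints as a source of W[1]-hardness appear in \cite{MS}. The additional difficulty here is that the tree is prescribed and no transition is forbidden: an order may break any gadget by paying $\rho$. We must therefore bound what it can save elsewhere by doing so.

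\section{The Model}

Let $T$ be a rooted tree with $n\ge2$ leaves, in which every internal node has two children. Write $d(v)$ for the depth of a leaf and $h\le n-1$ for the height. \emph{Level} $j$ is the set $L_j$ of leaves of depth $j$. Logarithms are binary.

\paragraph{Firing Times} The root fires at time $0$, and at most one leaf may fire at each step. A leaf $v$ that is not locked is \emph{free}, and fires at time $d(v)$. A locked leaf fires later than $d(v)$, one step after the leaf that unlocks it. (A lock that causes no delay can be omitted.) An order $v_1,\dots,v_n$ thus determines the firing times through the recurrence of \cite{TP}:
\begin{equation}\label{eq:time}
t(v_1)=d(v_1),\qquad t(v_i)=\max\{d(v_i),\,t(v_{i-1})+1\}.
\end{equation}
The leaf $v_i$ is locked exactly when $t(v_i)>d(v_i)$. Scheduling a given order, called Problem 1 in \cite{TP}, amounts to evaluating \eqref{eq:time} and takes linear time.

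\paragraph{Costs} Let $c(u,v)\ge0$ be the rational cost of locking $v$ and having $u$ unlock it. The cost of an order is the sum of $c(v_{i-1},v_i)$ over its locked leaves $v_i$. \emph{Problem 2} asks for an order of minimum cost $\OPT$. Running times count arithmetic operations on costs as single steps.

Unlock costs of one or two give $c\in\{1,2\}$ if locks cost nothing. If each lock costs one they give $c\in\{2,3\}$, which rescales to $\{1,3/2\}$. When $c\in\{1,\rho\}$, we call a pair, or a locked leaf, \emph{cheap} if it costs $1$ and \emph{expensive} otherwise.

\paragraph{Tree Shape} Define
\[
k=n-(\text{number of nonempty levels}).
\]
Each level has at most one free leaf, so every order has at least $k$ locks. To get exactly $k$, list one leaf from each nonempty level by increasing depth, and then all other leaves. For costs in $[1,\rho]$ this gives $k\le\OPT\le\rho k$. Hence an order with the fewest locks is a $\rho$-approximation, and an optimal order has at most
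\[
m=\min\{n,\lfloor\rho k\rfloor\}
\]
locks.

A caterpillar has leaf depths $1,2,\dots,n-2,n-1,n-1$, so $k=1$. Every other tree has $k\ge3$. Indeed, take the shallowest node with two internal children. The level just below it is empty. A longest path from the root misses one of those children, so $h\le n-2$. At most $n-3$ levels are therefore nonempty.

\section{Extra Locks Help Only Above Ratio $3/2$}

With unequal costs, it can pay to lock more than $k$ leaves. Take a tree with levels $L_2=\{u,a,w\}$, $L_3=\{p\}$, $L_4=\{x\}$ and $L_5=\{s,b\}$, so that $k=3$. Let $(p,a)$, $(s,x)$ and $(x,b)$ be the only cheap pairs. An order with three locks has free leaves at times $2,3,4,5$, and costs $3\rho$. The order $u,p,a,s,x,b,w$ has four locks and costs $3+\rho$, which is smaller as soon as $\rho>3/2$. No example does better.

\paragraph{Lemma 1:} {\em If all costs lie in $[1,3/2]$, some optimal order has a free leaf on every nonempty level.}

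\paragraph{Proof:} Choose an optimal order with the fewest locks, and suppose that the level of a leaf $v$ has no free leaf. Call a free leaf, together with the maximal run of locked leaves after it, a \emph{chain}. Remove $v$ and the rest of its chain after it. If some leaf fires at time $d(v)$, it is locked; remove it and the rest of its chain as well.

Every remaining locked leaf still has its predecessor, so all remaining leaves keep their times and costs. Insert $v$ as a free leaf at time $d(v)$. Append the other removed leaves at the end, in their old order. They were all locked, and they form at most two intervals of the old order, so at most two of them get a new predecessor. These two cost at most $1/2$ more each, and $v$ costs at least $1$ less. The new order is optimal and has fewer locks, a contradiction. \done

\section{A Path-Covering Argument}

A \emph{network} is a directed graph whose vertices are a source $s$ with no incoming arcs, some \emph{terminals}, and some \emph{optional} vertices. A \emph{cover} is a family of vertex-disjoint simple paths containing $s$ and all terminals. Paths with one vertex are allowed. We first place a network on a prescribed tree, and then construct hard networks.

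\subsection{From Networks to Trees}

\paragraph{Lemma 2:} {\em Let $\rho>1$, and let $G$ be a network with exactly $k=k(T)$ terminals. Suppose that $G$ has no optional vertices, or that $k\le n/10$ and $G$ has at most $n/4$ of them. In polynomial time one can assign costs in $\{1,\rho\}$ to $T$ so that:
\begin{enumerate}
\item[(a)] a cover by one path with $B$ arcs gives an order of cost $B$;
\item[(b)] an order with $\ell$ cheap and $e$ expensive leaves gives a cover by at most $e+1$ paths, with $\ell$ arcs in total.
\end{enumerate}}

\paragraph{Proof:} Consider the pairs of levels $(L_{2j-1},L_{2j})$ with $1\le j\le h/2$. There are at least $(n-k-1)/2$ pairs, since $h\ge n-k$. Among levels $1,\dots,h$, at most $k$ have several leaves and $h-(n-k)\le k-1$ are empty. So at least $(n-5k)/2$ pairs consist of two singleton levels. This is at least $n/4$ when $k\le n/10$. Identify the optional vertices, if any, with the upper leaves of distinct such pairs.

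On every nonempty level without an optional vertex, choose one leaf as a \emph{guard}. Identify the guard of level $h$ with $s$. Exactly $k$ leaves remain, and we identify them with the terminals. Make the arcs of $G$ cheap and all other pairs expensive. Note that a locked guard is always expensive.

(a) The leaves outside the path have distinct depths less than $h$. List them by depth, and then list the path. All leaves up to and including $s$ are free, and the remaining $B$ are cheap.

(b) The $\ell$ cheap unlockings form disjoint paths in $G$. Add one-vertex paths for $s$ and for terminals, where these are not yet covered. To each first vertex $v\ne s$ of a path we assign an expensive leaf.
\begin{itemize}
\item If $v$ is locked, it is expensive. Assign $v$ itself.
\item If $v$ is a free terminal, the guard of its level is locked. Assign that guard.
\item If $v$ is free and optional, its successor on the path fires at time $d(v)+1$. The guard of the singleton level below $v$ is then locked. Assign that guard.
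\end{itemize}
The three cases assign, respectively, non-guards, guards of levels with several leaves, and guards of singleton levels. Each case is injective, since a level has at most one free leaf. So there are at most $e+1$ paths. \done

\medskip
When $k$ is large, terminals alone suffice.

\paragraph{Lemma 3:} {\em Let $H$ be a nonempty graph, and let $j\ge1$ and $k\ge j(|V(H)|+1)$. In time polynomial in $k$ one can build a network with $k$ terminals and no optional vertices, with the following property. If $H$ has a Hamiltonian path, there is a cover by one path. Otherwise, a cover by at most $e+1$ paths requires $e\ge j/2$.}

\paragraph{Proof:} Take $j$ copies of $H$, with edges directed both ways, and vertices $w_0=s,w_1,\dots,w_j$. Add all arcs from $w_{i-1}$ to copy $i$, and from copy $i$ to $w_i$. Attach the remaining terminals as a path leaving $w_j$. A Hamiltonian path of $H$ gives a cover by one path.

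In any cover, $s$ and the last terminal are endpoints, so there are at most $2e$ other endpoints. If copy $i$ contains none, every path meeting it enters through $w_{i-1}$. A single path then traverses the whole copy, and $H$ has a Hamiltonian path. \done

\subsection{Networks That Limit the Effect of a Break}

A \emph{system} has variables with values in $\{1,2,3\}$, and constraints $x=y$ or $x\ne y$ between distinct variables. Each variable occurs in at least one and at most three constraints. The variables are partitioned into \emph{blocks} of a common size $\lambda$. A \emph{link} is an unordered pair of blocks, possibly equal, joined by some constraint.

\paragraph{Lemma 4:} {\em Given a system with $\beta$ blocks and $\beta'$ links, and $k>\beta+\beta'$, one can build in time polynomial in $k$ and $\lambda$ a network $G$ with $k$ terminals and at most $76\lambda\beta$ optional vertices, and an integer $B<|V(G)|$, such that:
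\begin{enumerate}
\item[(a)] if the system is solvable, there is a cover by one path with $B$ arcs;
\item[(b)] every cover by at most $e+1$ paths has at least $B-700\lambda e$ arcs;
\item[(c)] if there is a cover by at most $e+1$ paths, the system becomes solvable after deleting at most $4e$ blocks and the constraints involving them.
\end{enumerate}}

\paragraph{Proof:} A \emph{conflict} is a pair of choices $(x_0,\alpha_0),(x_1,\alpha_1)$ of values for two variables that violates a constraint. An equality has six conflicts, two for each choice. An inequality has three, one for each choice.

\emph{Stacks.} For each link, number the conflicts of its constraints $1,\dots,w$. Its \emph{stack} has a terminal $o$, vertices $f_0,\dots,f_w$ and $b_0,\dots,b_w$, and arcs $b_0\to o\to f_0$. Conflict $j$ gets a \emph{switch}, with six new vertices $u^i,p^i,q^i$ for $i\in\{0,1\}$, and the following arcs for both values of $i$:
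\begin{equation}\label{eq:switch}
f_{j-1}\to u^i\to p^i\to f_j,\qquad
b_j\to q^i\to u^{1-i}\to b_{j-1},\qquad
p^i\to q^i.
\end{equation}
The last arc is the \emph{rung} belonging to the choice $(x_i,\alpha_i)$. The switch is in \emph{state} $i$ when the first two paths in \eqref{eq:switch} are used. This occupies the ends of rung $i$ and leaves the other rung available. A \emph{traversal} of the stack is the path from $b_w$ through $o$ to $f_w$ given by a state for each switch. Since $w\le18\lambda$, it has $6w+3\le111\lambda$ vertices.

\emph{Tracks.} A block with variables $y_1,\dots,y_\lambda$ gets a \emph{track}, with new vertices $J_0,\dots,J_\lambda$, of which $J_0$ is a terminal. For each choice $(y_j,\alpha)$, add arcs that join all its rungs, in any order, into a \emph{route} from $J_{j-1}$ to $J_j$. A traversal of the track goes from $J_0$ to $J_\lambda$ using one route for each variable. The three routes of a variable have the same number of rungs, at most six. So all traversals have the same number of vertices, at most $14\lambda$.

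Call the stacks and tracks \emph{parts}, and arrange them in a row. Add an arc from $s$ to the entrance of the first part, and from the exit of each part to the entrance of the next. After the last part, attach a path through the remaining $k-\beta-\beta'\ge1$ terminals. All other vertices are optional. There are at most $3\lambda\beta/2$ constraints, hence at most that many links and at most $9\lambda\beta$ switches. The optional vertices number at most $72\lambda\beta+3\lambda\beta+\lambda\beta$.

Define $B$ as the number of terminals in the final path plus the sum, over all parts, of the number of vertices in a traversal. Tracks together count at most two vertices per switch beyond their own: averaged over the three values, they use a third of all rungs. Hence $B<|V(G)|$.

(a) Choose the routes of a solution. They use at most one rung of each switch, so each switch has a state that avoids them. The traversals join into one path with $B$ arcs.

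(b) and (c) Fix a cover by at most $e+1$ paths. Besides $s$ and the last terminal, it has at most $2e$ endpoints. Call a stack \emph{damaged} if it contains an endpoint. Call a track damaged if one of its vertices $J_j$ is an endpoint, or if its block belongs to the link of a damaged stack. At most $6e$ parts are damaged, and at most $4e$ of them are tracks.

We claim that the cover contains a traversal of every undamaged stack. Let $P$ be the path through $o$. Then $b_0$ precedes $o$ on $P$, and $f_0$ follows it. Suppose that $b_{j-1}$ lies before $o$ on $P$ and $f_{j-1}$ lies after it. The successor of $f_{j-1}$ is some $u^i$, so the predecessor of $b_{j-1}$ must be $u^{1-i}$. Since $P$ is simple and has no endpoint in the stack, four more steps are forced in turn:
\begin{itemize}
\item the out-neighbors of $u^i$ are $b_{j-1}$ and $p^i$, so its successor is $p^i$;
\item the in-neighbors of $u^{1-i}$ are $f_{j-1}$ and $q^i$, so its predecessor is $q^i$;
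\item the out-neighbors of $p^i$ are $q^i$ and $f_j$, so its successor is $f_j$;
\item the in-neighbors of $q^i$ are $p^i$ and $b_j$, so its predecessor is $b_j$.
\end{itemize}
In each step the rejected vertex lies on the wrong side of $o$. The claim follows by induction.

Next, follow the cover forward from the terminal $J_0$ of an undamaged track. From $J_{j-1}$ it must begin a route. Whenever it enters a vertex $p^i$ by a route arc, that switch belongs to an undamaged stack. Its state must be $1-i$, since in state $i$ the predecessor of $p^i$ is $u^i$. In state $1-i$, the out-neighbor of $p^i$ other than $q^i$ already has predecessor $p^{1-i}$, so the path goes to $q^i$. The vertex $u^{1-i}$ also has another predecessor, so the path leaves $q^i$ by the route arc. Thus the cover contains a traversal of the track, disjoint from the stack traversals.

These traversals assign values to all variables of undamaged tracks. They never use both rungs of a switch, so they violate no constraint. This proves (c).

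The traversals of undamaged parts are pairwise disjoint, so the cover has at least $B+1-6e\cdot111\lambda$ vertices. Subtracting at most $e+1$ for the number of paths proves (b). \done

\medskip
It remains to produce hard systems with few links.

\paragraph{Lemma 5:} {\em Let $\lambda\ge2$ be even and $r\ge0$. A graph $H$ with at most $\lambda2^{r-1}$ edges can be converted, in time polynomial in its size and $\lambda2^r$, into a system that is solvable exactly when $H$ is 3-colorable. The system has $\beta=(r+1)2^r$ blocks of size $\lambda$ and fewer than $4\beta$ links. For $r=0$ it has one link.}

\paragraph{Proof:} Add disjoint edges until there are exactly $\lambda2^{r-1}$. Divide the edges into $2^r$ equal groups, numbered by $r$-bit keys, and give both ends of each edge the key of its group. List $0$ contains the $\lambda2^r$ edge ends, sorted by vertex. For $i=1,\dots,r$, obtain list $i$ by stably sorting list $i-1$ on the $i$th least significant bit. List $r$ is then sorted by key.

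Create a variable for each entry of each list, and cut the lists into blocks of $\lambda$ consecutive entries. Require equality between consecutive entries of list $0$ at the same vertex, and between copies of an edge end in consecutive lists. Require the two ends of each edge to differ in list $r$. This expresses 3-colorability, with one to three constraints per variable.

List $0$ contributes fewer than $2\cdot2^r$ links. The inequalities lie within blocks and contribute at most $2^r$. A sorting step sends each block to two intervals of length at most $\lambda$, which meet at most four blocks. The total is at most $(4r+3)2^r<4\beta$. \done

\section{The Leaf Order Problem}

We can now state the main result. For a non-caterpillar $T$ and a rational $\rho>1$, put
\[
\mu=\max\Bigl\{k,\ \min\{n,\rho\},\ \frac{m}{\log k}\Bigr\}.
\]
Thus $m/\log k\le\mu\le m$. Moreover, $\mu=\Theta(m)$ if $\rho$ is bounded, if $k$ is bounded, or if $\rho\ge n$.

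\paragraph{Theorem:}
\begin{enumerate}{\em
\item On caterpillars, Problem 2 with arbitrary nonnegative costs can be solved in $O(n^2)$ time.
\item On all trees it can be solved in time $2^nn^{O(1)}$, and in time $(3n/m)^m\,n^{O(1)}$ if the costs lie in $[1,\rho]$.
\item If the costs lie in $[1,3/2]$, it can be solved in time $3^kn^{O(1)}$.
\item There are an absolute constant $\varepsilon>0$ and a polynomial-time algorithm with the following property. Given any non-caterpillar $T$, any rational $\rho>1$, and any 3-CNF formula $\varphi$ with $1\le N\le\varepsilon\mu$ clauses, it outputs costs in $\{1,\rho\}$ on $T$ and an integer $B<n$. If $\varphi$ is satisfiable, then $\OPT\le B$. Otherwise $\OPT>B$ and $\OPT\ge\rho$.
\item With costs in $\{1,2\}$ and the tree as part of the input, Problem 2 is W[1]-hard with parameter $k$.}
\end{enumerate}

\paragraph{Proof:} \hfill

(1) Let $a,b$ be the two deepest leaves, and view $c$ as arc lengths on the complete directed graph of leaves. Let $P$ be the shorter of a shortest path from $a$ to $b$ and a shortest path from $b$ to $a$. Dijkstra's algorithm finds such a simple path in $O(n^2)$ time.

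In any order, the earlier of $a,b$ fires at time $h$ or later, so all subsequent leaves are locked. The segment between $a$ and $b$ alone costs at least the length of $P$. Conversely, list the leaves outside $P$ by depth, and then list $P$. All leaves up to and including the first vertex of $P$ are free, so the cost equals the length of $P$.

\medskip
(2) Use states $(\tau,Q,u)$. Here $\tau$ is a time, $Q$ is the set of leaves of depth at most $\tau$ that have not fired by that time, and $u$ is the leaf firing at time $\tau$, or $\bot$ if there is none. Put $Q'=Q\cup L_{\tau+1}$. The transitions lead to
\begin{itemize}
\item $(\tau+1,Q',\bot)$, at cost $0$;
\item $(\tau+1,Q'\setminus\{v\},v)$ for $v\in L_{\tau+1}$, at cost $0$;
\item $(\tau+1,Q'\setminus\{v\},v)$ for $v\in Q$, at cost $c(u,v)$, provided $u\ne\bot$.
\end{itemize}
Every order finishes before time $2n$. Orders therefore correspond, with their costs, to paths from $(0,\emptyset,\bot)$ to $(2n,\emptyset,\bot)$ in this acyclic graph. This gives the first bound.

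Along such a path, every member of $Q$ is a locked leaf. For costs in $[1,\rho]$ we may thus generate only states with $|Q|\le m$. There are $\sum_{j\le m}\binom nj\le(3n/m)^m$ such sets.

\medskip
(3) By Lemma 1, we may instead generate only states in which $Q$ contains no entire nonempty level. The number of these sets is
\[
\prod_{L_j\ne\emptyset}\bigl(2^{|L_j|}-1\bigr)\le\prod_{L_j\ne\emptyset}3^{|L_j|-1}=3^k.
\]

(4) We use two classical polynomial-time reductions. They convert $\varphi$ into a graph $H_1$ with $O(N)$ vertices and a graph $H_2$ with $O(N)$ edges. The formula is satisfiable if and only if $H_1$ has a Hamiltonian path \cite[Section 3.1]{GJ}, and if and only if $H_2$ is 3-colorable \cite{GJS}. Put $R=\min\{n,\rho\}$, so that $R\le m\le Rk$.

Suppose first that $\mu=k$, or $k>n/10$, or $R<1600$. Then $\mu\le1600k$, and for small $\varepsilon$ we have $|V(H_1)|+1\le k$. Apply Lemma 3 with $j=1$, followed by Lemma 2, and set $B=k$. If $\varphi$ is satisfiable, some order costs $k$. Otherwise every order has an expensive leaf among its $k$ or more locked leaves. Its cost is at least $k-1+\rho$, as required.

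In the remaining case, let $\lambda$ be the largest even integer at most $R/800$, so that $\lambda\ge R/1600$. Put $g=m/R\in[1,k]$. Let $r$ be the largest positive integer with $5(r+1)2^r\le g$, or $0$ if there is none. Then $r\le\log g$ and $10(r+2)2^r>g$, which gives
\[
\lambda2^{r-1}=\Omega\Bigl(\frac{Rg}{2+\log g}\Bigr)
=\Omega\Bigl(\max\Bigl\{R,\frac m{\log k}\Bigr\}\Bigr)=\Omega(\mu).
\]
For small $\varepsilon$, Lemma 5 therefore applies to $H_2$. If $r=0$, the resulting system has $\beta+\beta'=2<k$. If $r\ge1$, it has $\beta+\beta'<5\beta\le g\le k$. In both cases $\beta\le g$, so Lemma 4 gives a network with at most $76\lambda g\le76m/800<n/4$ optional vertices. Place it on $T$ by Lemma 2, and take $B<|V(G)|\le n$ from Lemma 4.

If $\varphi$ is satisfiable, some order costs $B$. Otherwise, consider an order with $e$ expensive leaves. Lemmas 2(b) and 4(c) give $e\ge1$, so its cost is at least $\rho$. By Lemma 4(b), its cost is also at least
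\[
B-700\lambda e+\rho e>B.
\]

(5) We reduce from the W[1]-hard problem of finding a clique of size $\kappa\ge2$ \cite{DF}, in a simple graph on $\{1,\dots,D\}$ with at least one edge. Introduce variables $z_1,\dots,z_\kappa$ ranging over vertices. For $i<j$, introduce $z_{ij}$ ranging over ordered pairs of adjacent vertices, and require its coordinates to equal $z_i$ and $z_j$. Replace each equation $x=y$ by $x\le y$ and $D+1-x\le D+1-y$. We obtain $O(\kappa^2)$ \emph{comparisons} $F(z)\le F'(z')$, where $F,F'$ take values in $\{1,\dots,D\}$. They can all be satisfied exactly when the clique exists.

\emph{The leaves.} There are four kinds: posts, dummies, movers and tokens. Movers are divided into \emph{classes}. Each comparison $F(z)\le F'(z')$ has its own eight classes $Y,Y',X,W_1,\dots,W_5$. We say that $z$ \emph{owns} $Y$ and $z'$ owns $Y'$. Each class $M$ has a token $\widehat M$. A variable $z$ that owns $r_z$ classes also has tokens $a_{z,1},\dots,a_{z,r_z}$.

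\emph{The tree.} A \emph{station} for a token is an empty level, followed by a level containing that token, a post and a dummy. From top to bottom, the levels are as follows.
\begin{enumerate}
\item[(i)] Stations for all tokens $a_{z,j}$.
\item[(ii)] For each variable $z$ and value $\alpha$, a run of $r_z+1$ singleton levels: a post $P_{z,\alpha}$, followed by one new mover of each class owned by $z$.
\item[(iii)] Stations for all tokens of types $\widehat Y,\widehat{Y'},\widehat X$.
\item[(iv)] For each comparison, and for $i=1,\dots,D$ in turn, eight singleton levels
\[
A_i,\ w_{1,i},\ x_i,\ A'_i,\ w_{2,i},\ w_{3,i},\ w_{4,i},\ w_{5,i}.
\]
Here $A_i,A'_i$ are posts, $x_i\in X$, and $w_{j,i}\in W_j$.
\item[(v)] Stations for all tokens of type $\widehat W_j$.
\item[(vi)] A last level, containing a post $s$ and a dummy.
\end{enumerate}
Such a tree is built downward from one internal node. For a singleton level, give the current node one leaf child and one internal child. For a station, give it four grandchildren, of which one is internal. For the last level, give it two leaves. The parameter $k$ is one more than twice the number of tokens, so $k=O(\kappa^2)$. The tree has polynomial size.

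\emph{The costs.} The following pairs cost $1$, and all others cost $2$:
\begin{itemize}
\item $(P_{z,\alpha},a_{z,1})$ and $(a_{z,j},a_{z,j+1})$;
\item $(v,\widehat M)$, for every class $M$ and $v\in M$;
\item for each comparison, $(A_{F(\alpha)},y)$ where $y\in Y$ is in the run of $P_{z,\alpha}$, and $(A'_{F'(\alpha')},y')$ where $y'\in Y'$ is in the run of $P_{z',\alpha'}$;
\item for each comparison, $(\widehat{Y'},x)$ for all $x\in X$;
\item with all classes of types $W_1,\dots,W_5$ listed as $M_1,M_2,\dots$, the pairs $(s,v)$ for $v\in M_1$ and $(\widehat M_j,v)$ for $v\in M_{j+1}$.
\end{itemize}
The budget is
\[
B=\sum_z r_z+2\,(\text{number of classes})+2\,(\text{number of dummies}).
\]

Suppose that the comparisons have a solution. If $z$ has value $\alpha$, fire its tokens $a_{z,j}$ immediately after $P_{z,\alpha}$. They take the time steps of the movers in that run, which are locked. Now consider a comparison whose sides have values $i\le i'$, with displaced movers $y\in Y$ and $y'\in Y'$. Fire $y,\widehat Y$ after $A_i$, displacing $w_{1,i}$ and $x_i$. Fire $y',\widehat{Y'},x_i,\widehat X$ after $A'_{i'}$, displacing the next four movers. After $s$, fire the displaced member of each of $M_1,M_2,\dots$, each followed by its token, and then all dummies. Leave every other leaf free. Each locked leaf fires later than its depth; for $x_i$ this uses $i\le i'$. The cost is $B$.

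Conversely, take any order. Charge each locked leaf other than a post its own cost. If a token or dummy is free, the post of its level is locked, and we charge that cost of $2$ to the free leaf. Every dummy is now charged $2$. Every token is charged $1$ if it is cheap, and $2$ otherwise.

The \emph{account} of a class $M$ consists of the charges of its members and of $\widehat M$, with one possible addition. Suppose that $\widehat M$ is cheap, with predecessor $v\in M$. If $v$ is locked, the account is already at least $2$. If $v$ is free, then $\widehat M$ fires at time $d(v)+1>d(\widehat M)$. By the placement of the stations, this happens only when $v$ is some $x_i$. The post $A'_i$ is then locked. We add its cost to the account, which becomes at least $3$. Every account is thus at least $2$, and no cost has been counted twice.

If the order costs at most $B$, all these lower bounds are attained and no cost is left over. Consequently all tokens $a_{z,j}$ are cheap, and all posts on singleton levels are free. Also, every locked mover is cheap and is followed at the next step by its token, since its account equals $2$.

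Each $a_{z,1}$ follows some $P_{z,\alpha}$; give $z$ the value $\alpha$. The tokens of $z$ then displace all movers of that run. Consider a comparison whose sides get values $i$ and $i'$. Its displaced mover $y$ follows $A_i$, so $\widehat Y$ fires at time $d(x_i)$, and $x_i$ is locked. Similarly, $\widehat{Y'}$ fires at time $d(A'_{i'})+2$. The only cheap predecessor of $x_i$ is $\widehat{Y'}$. Hence $d(x_i)<d(A'_{i'})+3$, which forces $i\le i'$. All comparisons hold, and the theorem is proved. \done

\medskip
Part (4) holds tree by tree, so it yields lower bounds for prescribed families. We avoid the Exponential Time Hypothesis, whose reported failure is discussed in \cite{MIT}. Where stated, we assume \emph{Weak ETH}, in the form of \cite[Corollary 2.3]{MIT}: for no $\delta>0$ can 3-SAT with $N$ clauses be solved in time $2^{O(N^{1-\delta})}$.

\paragraph{Corollary:} {\em For each $n\ge4$, let $T_n$ be a non-caterpillar with $n$ leaves and let $\rho_n>1$ be rational, both computable in time polynomial in $n$. Let $m_n$ be the corresponding value of $m$. Consider Problem 2 on these trees with costs in $\{1,\rho_n\}$, and fix $0<\gamma<1$.
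\begin{enumerate}
\item If $m_n\ge n^\gamma$ for all large $n$, the problem is NP-hard. If $m_n=n^{o(1)}$, then under Weak ETH it is not.
\item Assume Weak ETH, and let $m_n\ge(\log n)^{1+\gamma}$ for all large $n$. Then there is no polynomial-time algorithm. If also $m_{n+1}=O(m_n)$, there is none with running time $2^{m_n^{1-\delta}}n^{O(1)}$, for any $\delta>0$.
\item If $\rho_n\ge n^\gamma$, it is NP-hard to approximate $\OPT$ within a factor $\rho_n/n^\gamma$. In particular, taking $\rho_n=n2^n$, approximation within $2^n$ is NP-hard on these trees when costs are unrestricted.
\end{enumerate}}

\paragraph{Proof:} \hfill

(1) Given a formula with $N$ clauses, find the least $n$ with $\varepsilon m_n/\log m_n\ge N$, and apply Part (4) of the theorem. If $m_n\ge n^\gamma$, then $n=N^{O(1)}$, so the reduction is polynomial. If $m_n=n^{o(1)}$, Part (2) solves the problem in $2^{n^{o(1)}}$ steps. NP-hardness would then put 3-SAT in time $2^{N^{o(1)}}$.

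(2) Use the same reduction. Minimality of $n$ gives $m_{n-1}=O(N\log N)$, so $\log n=O((N\log N)^{1/(1+\gamma)})$. Time polynomial in $n$ is therefore $2^{O(N^{1-\eta})}$ for some $\eta>0$. Under the additional assumption we have $m_n=O(N\log N)$, and the factor $2^{m_n^{1-\delta}}$ satisfies a bound of the same form. Either algorithm would contradict Weak ETH.

(3) Take $n$ polynomial in $N$ with $n^\gamma\ge CN$, for a large constant $C$. If $k>n/10$, apply Lemma 3 to $H_1$ with $j=\lfloor k/(|V(H_1)|+1)\rfloor$. Otherwise, apply Lemma 5 to $H_2$ with $r=0$ and $\lambda=O(N)$. Then apply Lemma 4 to
\[
j=\min\{\lfloor k/3\rfloor,\lfloor n/(304\lambda)\rfloor\}
\]
disjoint copies of this one-block system. In both cases $j\ge1$ and $k=O(jN)$, and Lemma 2 places the network on $T_n$.

If the formula is satisfiable, then $\OPT=O(jN)$. If not, every order has at least $j/4$ expensive leaves, so $\OPT\ge\rho_nj/4$. The gap is $\Omega(\rho_n/N)$, which exceeds $\rho_n/n^\gamma$ for large $C$. \done

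\section{Discussion}

The hardness found in \cite{TP} does not depend on having many words at one depth. A single node with two internal children is enough, provided the costs vary widely. The Subject--Verb--Object tree and all purely left- or right-branching trees are caterpillars, and for them the cheapest order is a shortest path. On the other families covered by the corollary, with $\rho\ge n^\gamma$, ignoring the costs and minimizing the number of locks gives ratio $\rho$. No polynomial-time algorithm improves that ratio by a factor $n^\gamma$ unless $\mathrm P=\mathrm{NP}$.

For unit locks and unlock costs of one or two, the boundary is narrow. The problem is polynomial when $k=O(\log n)$. Under Weak ETH, it is not polynomial on any sequence as in the corollary with $k\ge(\log n)^{1+\gamma}$. Charging for locks matters here: without that charge, the cheapest order may delay words that could have fired on time, and choosing these words is W[1]-hard.

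Three questions remain open. The exponent in Part (2) and the formula size in Part (4) agree up to a constant factor when $\rho\ge n$, as do Parts (3) and (4) when $\rho\le3/2$, but in general logarithmic factors separate them. Fixed-parameter tractability in $k$ is unresolved for $3/2<\rho<2$. Finally, our switches are directed, and the classification for symmetric costs may be different.

\end{document}
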